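\documentclass[11pt]{article}
\usepackage{times}
\usepackage[height=8in,width=5.7in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large\textbf{The Price of Integers in the Multiplication Game}}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{The game with a digit limit}

The Multiplication Game is back at the casino. You and the house each enter a positive integer in secret. The house takes your dollar if the product starts with 1, 2, or 3, and otherwise pays you \$1.40. To break even it must win $7/12\approx0.583$ of the rounds. It could win a fraction $\log_{10}4\approx0.602$ by drawing real numbers from the Benford distribution, so you expect to lose.

Then you notice that its machine keeps only the first two digits of each draw. You enter 99 every time. The house wins only with the numbers 11 through 40, which have probability $\log_{10}(41/11)\approx0.571$, and you go home ahead.

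The next night the machine still prints two digits, but the only numbers it produces are
\[ 10,\quad 16,\quad 25,\quad 40,\quad 64, \]
each with probability $1/5$. Whatever you enter, at least three of them beat you. The digit limit, which yesterday cost the house about $0.03$, now costs it about $0.002$.

How far can such ingenuity go? Rounding to $n$ digits costs at most a constant times $10^{-n}$. Could a clever list of $n$-digit numbers cost as little as $10^{-2n}$? We will prove that it cannot. For every nontrivial rule that depends on finitely many leading digits of the product, the least possible cost against an opponent with no digit limit has order exactly $10^{-n}$.

\section*{Measuring the shortfall}

Ravikumar \cite{Ra} introduced the game for $n$-digit integers. Morrison \cite{Mo} allowed real numbers and proved that the Benford distribution is optimal for both players whenever the winning set is a finite or countable union of intervals. For the rule above he obtained the bound $O(10^{-n})$ by rounding. He reports a proof by Ross that no strategy on the integers is optimal, and he leaves the same question open for the rationals. Capraro and Morrison \cite{CM} and Capraro and Scarsini \cite{CS} later obtained solutions by admitting finitely additive strategies. Our strategies are countably additive throughout.

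Two results about Benford's Law come closest to ours. Berger and Hill \cite[Theorem 5.8]{BH} show that a distribution is Benford if the probability of one given first digit is unchanged by every rescaling. This is essentially uniqueness of the optimal strategy when there is one winning digit. Berger and Xu \cite{BX} show that the best approximation to the Benford distribution by $q$ atoms has error of order $1/q$ in three standard metrics. That does not bound the cost in the game from below. Indeed, with $q$ equally spaced logarithms the casino guarantees $\lfloor q\log_{10}4\rfloor/q$, which is within $q^{-2}$ of the ideal for infinitely many $q$. A lower bound of order $10^{-n}$ must therefore use the arithmetic of the integers.

We strengthen Morrison's theorem for winning sets made of finitely many intervals with rational endpoints. For these we describe all optimal strategies (Theorem 1), prove that nearly optimal strategies are spread out (Theorem 2), and find the exact order of the cost of using bounded integers (Theorem 3, the main result). Theorem 1 also settles the question about the rationals. The last two sections solve the bounded game for one interval and consider irrational endpoints.

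From now on $\log$ means $\log_{10}$, and $\|u\|$ is the distance from $u$ to the nearest integer. As in \cite{Mo}, play takes place in the group $G=\R_+/\langle10\rangle$, which $\log$ identifies with the circle $\R/\Z$. The Benford distribution $\beta$ is its Haar measure. A \emph{strategy} is a Borel probability measure on $G$. The casino wins if the product lies in a Borel set $W\subset G$, and we put $w=\beta(W)$. If the casino uses $\mu$ and you choose $y$, it wins with probability
\[ g(y)=\mu\{x: xy\in W\}. \]
By Fubini's theorem $\int g\,d\beta=w$. In the game on the real numbers, $\mu$ is optimal when $g\ge w$ everywhere. We take the casino's side, since replacing $W$ by its complement exchanges the players.

Call $W$ a \emph{finite rule} if it is a finite union of intervals and $0<w<1$. Apart from finitely many points it is then a union of $k\ge1$ arcs $[a_j,b_j)$ with disjoint closures in $G$, where $1\le a_j<10$ and $a_j<b_j<10a_j$. Thus
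\[ w=\log\rho,\qquad \rho=\prod_{j=1}^k b_j/a_j . \]
Call it a \emph{rational rule} if the $a_j$ and $b_j$ are rational. This includes every nontrivial rule determined by finitely many leading digits. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $W$ unless we say otherwise.

For a finite rule define the \emph{shortfall} of $\mu$ by
\[ \eps=\eps(\mu)=w-\inf\{g(y): y\text{ a positive integer}\}. \]
The function $g$ is continuous at $y$ unless $\mu$ has an atom $x$ with $xy$ on the boundary of $W$. Since the integers are dense in $G$, the function $h=g-w+\eps$ satisfies
\begin{equation}\label{h}
0\le h\le1\ \text{ outside a countable set},\qquad \int h\,d\beta=\eps .
\end{equation}
In particular $\eps\ge0$. Letting you use real numbers could only increase the shortfall, so our lower bounds cover that case too. The \emph{price of integers} is
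\[ L_N(W)=\inf\{\eps(\mu):\mu\text{ is carried by }\{1,2,\dots,N\}\}. \]

Morrison's rounding argument bounds it from above. Draw $x$ from $\beta$, represent it in $(N/10,N]$, and round up. The logarithm moves by at most $\log(1+10/N)\le5/N$. The outcome can change only if $xy$ is within that logarithmic distance of the boundary of $W$. So the rounded strategy wins with probability at least $w-C/N$ against every real $y$, and
\begin{equation}\label{upper}
L_N(W)\le C/N .
\end{equation}
You can do the same. Hence the games on the integers and on the rationals have value $w$, and an optimal strategy in either game must have $\eps=0$.

\section*{Finding every optimal strategy}

Let $\chi_n(x)=e^{2\pi i n\log x}$, and put $\hat\mu(n)=\int\chi_n\,d\mu$ and $\hat W(n)=\int_W\chi_n\,d\beta$. Invariance of $\beta$ gives
\begin{equation}\label{conv}
\int g\chi_n\,d\beta=\overline{\hat\mu(n)}\,\hat W(n).
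\end{equation}
If $\mu$ is optimal then $g=w$ almost everywhere, so $\hat\mu(n)=0$ whenever $n\ne0$ and $\hat W(n)\neq0$. Conversely, suppose $\mu=\varphi\beta$, where $\varphi\ge0$ is a trigonometric polynomial with constant term 1 whose other frequencies are zeros of $\hat W$. Direct integration gives $g(y)=w$ for every $y$. In particular, each zero $n\ne0$ of $\hat W$ produces a second optimal strategy, $(1+\operatorname{Re}\chi_n)\beta$. This much is standard Fourier analysis, and the problem is to locate the zeros.

For a finite rule, list the endpoints as $\xi_1,\dots,\xi_{2k}$ and put $z_l=\chi_1(\xi_l)$. For $n\ne0$ we have $\hat W(n)=S(n)/(2\pi in)$, where
\[ S(n)=\sum_{j=1}^k\bigl(\chi_n(b_j)-\chi_n(a_j)\bigr)=\sum_{l=1}^{2k}\pm z_l^n . \]
By (\ref{h}), every Fourier coefficient of $h$ has modulus at most $\eps$. Together with (\ref{conv}) and $S(0)=0$, this gives
\begin{equation}\label{four}
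|\hat\mu(n)|\,|S(n)|\le2\pi|n|\eps\qquad(n\in\Z).
\end{equation}

If $l\ne m$ and $\xi_l/\xi_m$ is rational, then $z_l/z_m$ is not a root of unity. Otherwise $(\xi_l/\xi_m)^q=10^p$ for some integers $p$ and $q\ge1$. Counting factors of 2 shows that $q$ divides $p$, so $\xi_l=\xi_m$ in $G$, which is false.

The Skolem--Mahler--Lech theorem \cite{EPSW} implies that a nonempty finite sum $\sum\lambda_lz_l^n$, with nonzero complex $\lambda_l,z_l$ and no ratio $z_l/z_m$ $(l\ne m)$ a root of unity, vanishes for only finitely many integers $n$. (It has also been applied to unions of intervals in the study of spectral sets \cite{BM}.) So for a rational rule $S$ has finitely many zeros.

If the rule is rational and $k=1$, the only zero is $n=0$. For $k=2$ write $S(n)=u_1+u_2-u_3-u_4$, with $u_l=z_l^n$ in a suitable order. Using $\bar u_l=1/u_l$ one checks that
\[ (u_1+u_2)(u_1-u_3)(u_1-u_4)=u_1^2S(n)+u_1u_2u_3u_4\overline{S(n)}, \]
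and therefore
\begin{equation}\label{two}
|S(n)|\ge\tfrac14\,|u_1^2-u_2^2|\,|u_1-u_3|\,|u_1-u_4| .
\end{equation}
For a rational rule the right side is positive when $n\neq0$.

Finally, let $W$ be any finite rule, and suppose that $\mu$ is carried by the subgroup $\Gamma\subset G$ of rationals and has $\eps=0$. Let $\nu_l$ be the law of $\xi_l/x$ when $x$ has law $\mu$. The signed measure $\sum\pm\nu_l$ has Fourier coefficients $\overline{\hat\mu(n)}S(n)$, so it vanishes by (\ref{four}). Each $\nu_l$ is carried by the coset $\xi_l\Gamma$, so the terms with $\xi_l\in\xi_1\Gamma$ cancel among themselves. If $S_1$ is the corresponding part of $S$, then $\overline{\hat\mu(n)}S_1(n)=0$ for all $n$. But the endpoints in $S_1$ have rational ratios, so $S_1$ has finitely many zeros. Thus $\mu$ has a trigonometric polynomial as its density, which is impossible for a measure on a countable set. We have proved the following.

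\begin{theorem}
{\rm(a)} For a Borel set $W$, the Benford distribution is a player's only optimal strategy in the real game if and only if $\hat W(n)\ne0$ for all $n\ne0$.

{\rm(b)} For a rational rule the set $\mathcal Z=\{n\ge1:S(n)=0\}$ is finite, and it is empty if $k\le2$. The optimal strategies of either player in the real game are exactly the measures $\varphi\beta$ with
\[ \varphi=1+\operatorname{Re}\sum_{n\in\mathcal Z}\lambda_n\chi_n\ge0,\qquad\lambda_n\text{ complex}. \]

{\rm(c)} For every finite rule, neither player has an optimal strategy in the game on the positive rationals.
\end{theorem}

\section*{Nearly optimal strategies}

Let $W$ be a rational rule. We next show that a strategy with small shortfall cannot put much mass on a short arc.

We need a lower bound for linear forms in logarithms \cite[Theorem 3.1]{Ba}. For a fixed positive rational $\xi$, a nonzero number $d\ln\xi-f\ln10$ with $d,f\in\Z$ has modulus at least $\max(2,|d|,|f|)^{-B}$, where $B$ depends only on $\xi$. Applying this to the ratios $\xi_l/\xi_m$, we obtain $A\ge1$ such that
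\begin{equation}\label{baker}
|z_l^d-z_m^d|\ge(2d)^{-A}\qquad(d\ge1,\ l\ne m).
\end{equation}

For general $k$ this gives no bound on an individual $S(n)$, but it does show that $S(n)$ is rarely small. Put $s=2k-1$, fix an integer $M\ge1$, and let
\[ E=\{1\le n\le M:\ |S(n)|<2^{-s}(2M)^{-As}\}. \]
We claim that $E$ contains no \emph{cube}, meaning a set
\[ \Big\{n+\sum_{l\in J}d_l:\ J\subset\{1,\dots,s\}\Big\},\qquad d_1,\dots,d_s\ge1. \]
The operation that replaces a sequence $F(n)$ by $F(n+d_l)-z_l^{d_l}F(n)$ annihilates $z_l^n$. Applying it to $S$ for $l=1,\dots,s$ leaves
\[ \pm z_{2k}^n\prod_{l=1}^s\bigl(z_{2k}^{d_l}-z_l^{d_l}\bigr). \]
If the cube lies in $E$, then each $d_l\le M$, and this number has modulus at least $(2M)^{-As}$ by (\ref{baker}). It is also a sum of $2^s$ values of $S$ on the cube, with coefficients of modulus 1, so its modulus is less than $(2M)^{-As}$. This contradiction proves the claim.

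Szemer\'edi's cube lemma \cite{Sz} now gives
\begin{equation}\label{cube}
|E|<4M^{1-2^{-s}} .
\end{equation}
Here is the argument. A set $H\subset\{1,\dots,M\}$ with $|H|\ge2$ contains at least $|H|^2/4$ pairs. So for some $d\ge1$ the set $H'=H\cap(H-d)$ satisfies $|H'|/(4M)\ge(|H|/(4M))^2$. If (\ref{cube}) failed, we could repeat this step $s$ times starting from $E$, always retaining at least four elements. Any element of the last set would be the base point of a cube in $E$.

For $1\le n\le M$ outside $E$, inequality (\ref{four}) gives $|\hat\mu(n)|\le C\eps M^{As+1}$. On $E$ we use $|\hat\mu(n)|\le1$. Let $I$ be an arc with center $x_0$ and $\beta(I)\le1/M$. The Fej\'er kernel $\sum_{|n|<M}(1-|n|/M)\chi_n(x/x_0)$ is nonnegative, and it is at least $4M/\pi^2$ on $I$. Hence
\[ \mu(I)\le\frac{\pi^2}{4M}\Big(1+2\sum_{n=1}^M|\hat\mu(n)|\Big)\le C\bigl(M^{-2^{-s}}+\eps M^{As+1}\bigr). \]
If $0<\beta(I)+\eps\le1$, take $M=\lfloor(\beta(I)+\eps)^{-1/(As+2)}\rfloor$. Then $\beta(I)$ and $\eps M^{As+1}$ are both at most $1/M$, and we obtain
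\[ \mu(I)\le C(\beta(I)+\eps)^{2^{-s}/(As+2)}. \]
This is trivial if $\beta(I)+\eps>1$, and it follows by letting $M\to\infty$ if $\beta(I)+\eps=0$.

When $k\le2$ we can say more. Inequalities (\ref{two}) and (\ref{baker}) give $|S(n)|\ge cn^{-3A}$ for every $n\ge1$. The Erd\H os--Tur\'an inequality \cite[Chapter 1]{Mont} states that
\[ \sup_I|\mu(I)-\beta(I)|\le C\Big(\frac1M+\sum_{n=1}^M\frac{|\hat\mu(n)|}{n}\Big). \]
By (\ref{four}) the right side is at most $C(1/M+\eps M^{3A+1})$. Take $M=\lfloor\eps^{-1/(3A+2)}\rfloor$, or let $M\to\infty$ if $\eps=0$. This completes the proof of the next theorem.

\begin{theorem}
For each rational rule there are $C,\kappa>0$ such that every strategy $\mu$ and every arc $I$ satisfy
\[ \mu(I)\le C\bigl(\beta(I)+\eps(\mu)\bigr)^\kappa . \]
If $k\le2$, then also $|\mu(I)-\beta(I)|\le C\eps(\mu)^\kappa$.
\end{theorem}

\section*{The price of integers}

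Fix a positive integer $N$, and represent each element of $G$ by a real number in $(N/10,N]$. The positive integers up to $N$ all have integer representatives. For any strategy $\mu$, put
\[ \Delta_N(\mu)=\int_{(N/10,N]}\|x\|\,d\mu(x),\qquad \eta=N\eps(\mu)+\Delta_N(\mu). \]
We will show that for a rational rule $\eta$ cannot be small. A strategy with small $\eta$ yields a random sequence of integers in which nearly every step is an exact multiplication. Very few integers can begin such a sequence, so the strategy is too concentrated for Theorem 2. Counting starting values by their rare rounding errors is an idea familiar from the Erd\H os--Kahane argument \cite{PSS}, and Mahler's work on powers of $3/2$ \cite{Ma} uses a related count. The proof has four steps, of which the first is valid for every finite rule.

\medskip\noindent\emph{Step 1: turning a strategy into a sequence.}
For real $\tau$ define
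\begin{align*}
F_a(\tau)&=\frac1k\sum_{j=1}^k\int\lfloor\tau-\log(x/a_j)\rfloor\,d\mu(x),\\
F_b(\tau)&=\frac1k\sum_{j=1}^k\int\lfloor\tau-\log(x/b_j)\rfloor\,d\mu(x)-\frac{w-\eps}{k}.
\end{align*}
Both functions are nondecreasing and right-continuous, and both increase by 1 when $\tau$ does. The $j$th integrand of $F_b$ exceeds that of $F_a$ by 1 if $x10^{-\tau}$ lies in the arc $(a_j,b_j]$, and otherwise they agree. So $F_b(\tau)-F_a(\tau)=h(10^{-\tau})/k$ outside a countable set. By (\ref{h}) and right-continuity, $F_a\le F_b\le F_a+1$ everywhere.

We use the usual quantile coupling. Let $U$ be uniform on $(0,1)$, and let $\tau_a$ and $\tau_b$ be the least numbers with $F_a(\tau_a)\ge U$ and $F_b(\tau_b)\ge U$. Then $\theta=\tau_a-\tau_b$ lies in $[0,1]$. Its mean is the area of the part of the region
\[ \{(\tau,u):F_a(\tau)<u\le F_b(\tau)\} \]
with $0<u<1$. The region is invariant under translation by $(1,1)$, so this equals the area of the part with $0<\tau<1$. By (\ref{h}),
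\begin{equation}\label{theta}
\E\theta=\eps/k .
\end{equation}

The measure $dF_a$ is the periodic lift of the law of $\log(x/a_i)$ mod 1, where $x$ has law $\mu$ and $i$ is an independent uniform element of $\{1,\dots,k\}$. Hence $\tau_a$ mod 1 has that law. Sampling conditionally on $\tau_a$ mod 1, we obtain such a pair $(x,i)$ with $10^{\tau_a}=x/a_i$ in $G$. In the same way we obtain a pair $(x',j)$, with the same law as $(x,i)$, such that $10^{\tau_b}=x'/b_j$ in $G$. As real numbers,
\begin{equation}\label{step}
rx=10^\theta x',\qquad\text{where } r=10^{-f}b_j/a_i
\end{equation}
for a random integer $f$. Since $1/10<x'/x<10$, we have $1/10<r<100$. So $r$ belongs to a finite set $\mathcal R$ that depends only on $W$.

Both $x$ and $x'$ have law $\mu$. We can therefore start with $x_0$ of law $\mu$ and repeatedly apply the conditional law of $(x',r,\theta)$ given $x$. This produces a sequence in which every $(x_{t-1},x_t,r_t,\theta_t)$ has the law of $(x,x',r,\theta)$.

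\medskip\noindent\emph{Step 2: the power of $2$ drifts.}
Now let $W$ be a rational rule, and let $v(r)$ be the exponent of 2 in a nonzero rational $r$. Take logarithms and means in (\ref{step}). Since $\E\log x=\E\log x'$ and both indices are uniform, we find $w/k-\E f=\E\theta=\eps/k$. Consequently
\[ \E\,v(r)=\frac{v(\rho)}k-\E f=\frac{v(\rho)-w+\eps}{k}. \]
Here $v(\rho)$ is an integer and $w$ is not. Assume that $\eta\le\|w\|/2$. Then $\eps\le\|w\|/2$, so
\[ |\E\,v(r)|\ge\gamma,\qquad\text{where }\gamma=\|w\|/(2k). \]
Put
\[ \ell=\lceil(2/\gamma)\log_2(2N)\rceil,\qquad P=r_1\cdots r_\ell,\qquad V=1+\max_{r\in\mathcal R}|v(r)|. \]
The variable $|v(P)|$ is at most $V\ell$ and has mean at least $\gamma\ell$. So with probability at least $2p_0$, where $p_0=\gamma/(4V)$,
\begin{equation}\label{drift}
|v(P)|\ge\gamma\ell/2>\log_2N .
\end{equation}

\medskip\noindent\emph{Step 3: rounding errors are rare.}
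Let $m_t\in\{0,\dots,N\}$ be the integer nearest to $x_t$, with ties rounded down. Let $D$ be a common denominator for $\mathcal R$, and define integers
\[ e_t=D(m_t-r_tm_{t-1}). \]
By (\ref{step}) we have $|x_t-r_tx_{t-1}|=(10^{\theta_t}-1)x_t\le9N\theta_t$. It follows that
\[ |e_t|\le D\bigl(\|x_t\|+100\|x_{t-1}\|+9N\theta_t\bigr), \]
and so $\E|e_t|\le101D\eta$. In Step 4 we will fix $\delta\in(0,1)$, depending only on $W$. Assume that $\eta\le\delta p_0/(101D)$. By Markov's inequality,
\begin{equation}\label{rare}
|e_1|+\dots+|e_\ell|\le\delta\ell
\end{equation}
with probability at least $1-p_0$. Thus (\ref{drift}) and (\ref{rare}) hold together with probability at least $p_0$.

\medskip\noindent\emph{Step 4: counting the starting values.}
Composing the maps $m\mapsto r_tm+e_t/D$ gives an affine map $m\mapsto Pm+Q$ that sends $m_0$ to $m_\ell$. When (\ref{drift}) holds, this map determines $m_0$. For suppose it sent two different elements of $\{0,\dots,N\}$ into $\{0,\dots,N\}$. Then $P$ would be a quotient of nonzero integers of modulus at most $N$, and we would have $|v(P)|\le\log_2N$.

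How many affine maps are compatible with (\ref{rare})? Put $J=\lfloor\delta\ell\rfloor$. Each such map is a composition of $\ell$ multiplications by elements of $\mathcal R$ and exactly $J$ additions of $0$, $1/D$, or $-1/D$. The additions divide the multiplications into $J+1$ blocks, some possibly empty. Within a block the order does not matter. So the map is determined by the $J$ added numbers and by how often each element of $\mathcal R$ occurs in each block. These counts are $K=|\mathcal R|(J+1)$ nonnegative integers with sum $\ell$. The binomial theorem gives $\binom{\ell+K}{K}\delta^K(1-\delta)^\ell\le1$, so the number of maps is at most
\[ 3^J\binom{\ell+K}{K}\le\delta^{-|\mathcal R|}\lambda^\ell,\qquad\text{where }\lambda=\frac{3^\delta\,\delta^{-|\mathcal R|\delta}}{1-\delta}. \]
As $\delta\to0$ we have $\lambda\to1$. Fix $\delta$ so that $\lambda\le2^{\gamma\kappa/4}$, with $\kappa$ from Theorem 2. The number of maps is then at most $CN^{\kappa/2}$.

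We conclude that, with probability at least $p_0$, the integer $m_0$ lies in a nonrandom set of at most $CN^{\kappa/2}$ elements. On the other hand, the points of $(N/10,N]$ that round to a given integer lie in an arc of Benford measure at most $5/N$. Also $\eps\le\eta/N\le1/N$. By Theorem 2, each value of $m_0$ has probability at most $CN^{-\kappa}$. Therefore
\[ p_0\le CN^{-\kappa/2}, \]
which is false when $N$ exceeds some $N_0$ depending only on $W$. For such $N$ one of our two assumptions on $\eta$ must fail, and so
\[ \eta\ge c_0=\min\bigl(\|w\|/2,\ \delta p_0/(101D)\bigr). \]

To cover $N\le N_0$, fix $d$ with $10^d>N_0$. Replacing $N$ by $10^dN$ multiplies each representative by $10^d$, and hence multiplies $\eta$ by at most $10^d$. So $\eta\ge c_1=10^{-d}c_0$ for every $N$.

\medskip
If $\mu$ is carried by $\{1,\dots,N\}$, then $\Delta_N=0$ and $\eps\ge c_1/N$. More generally, suppose the casino chooses a random positive integer with finite mean $\bar m$, and take $N=\lceil\bar m/c_1\rceil$. The integer exceeds $N$ with probability at most $c_1$. Thus $\Delta_N\le c_1/2$ and $\eps\ge c_1/(2N)$. Combining these bounds with (\ref{upper}) gives our main result.

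\begin{theorem}
For each rational rule $W$ there are $c,C>0$ such that
\[ N\eps(\mu)+\Delta_N(\mu)\ge c \]
for every strategy $\mu$ and every positive integer $N$. The price of integers satisfies
\[ \frac cN\le L_N(W)\le\frac CN . \]
Moreover, every strategy on the positive integers with finite mean $\bar m$ has shortfall at least $c/\bar m$. The same statements hold for the other player, with $W$ replaced by its complement.
\end{theorem}

\section*{Solving the interval game}

Where did the casino's five numbers come from? Let $W=[1,b)$ with $1<b<10$ real, and limit the casino to integers up to $N$. The game is then a fractional covering problem for arcs of a circle. Such problems are well understood (see \cite{BOR}), and we apply the familiar greedy method for them.

Let $\Lambda$ be the set of numbers $10^mx$, with $m\in\Z$ and $x\in\{1,\dots,N\}$. Let $Y$ be the set of numbers $10^m/y$, where $y$ ranges over your permitted choices. Against a choice corresponding to $z\in Y$, the casino wins exactly when some $10^mx$ lies in $[z,bz)$.

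We define $T:\Lambda\to\Lambda$ in two cases. If you may use all positive integers, $T(x)$ is the largest element of $\Lambda$ not exceeding $bx$. If you are limited to a finite set, let $z$ be the least element of $Y$ greater than $x$, and let $T(x)$ be the largest element of $\Lambda$ less than $bz$. In both cases $T(x)\ge x$ and $T(10x)=10T(x)$, and
\begin{itemize}
\item[(i)] some $z\in Y$ satisfies $[z,bz)\cap\Lambda\subset(x,T(x)]$;
\item[(ii)] every $z\in Y\cap(x,T(x)]$ satisfies $T(x)\in[z,bz)$.
\end{itemize}
For (i) in the first case, take $z$ slightly greater than $x$. The other assertions follow directly from the definitions.

Since $\Lambda$ has finite image in $G$, iterating $T$ leads to a cycle $x_0,\dots,x_q$, with $x_t=T(x_{t-1})$ and $x_q=10^px_0$. Each element of $G$ has exactly $p$ representatives in $(x_0,x_q]$.

Suppose the casino plays $x_t$ with $t$ uniform in $\{1,\dots,q\}$. Whatever $y$ you choose, each of the $p$ representatives of $1/y$ lies in some $(x_{t-1},x_t]$, and that $x_t$ wins by (ii). These $p$ indices are distinct because $b<10$. So the casino guarantees $p/q$.

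Conversely, choose $t$ uniformly and play the number that (i) supplies for $x_{t-1}$. A choice of the casino wins only if it has a representative in $(x_{t-1},x_t]$, and that happens for at most $p$ indices. So you can hold the casino to $p/q$.

\begin{theorem}
Let $W=[1,b)$ with $1<b<10$. Suppose the casino is limited to $\{1,\dots,N\}$, and you may use either all positive integers or a given nonempty finite set of them. If $T^q(x_0)=10^px_0$ with $q\ge1$, then the value of the game is $p/q$, and the uniform distribution on this cycle is optimal for the casino.
\end{theorem}

For the opening rule against an unrestricted opponent, the recipe is to multiply by 4, keep the first $n$ digits, and repeat until a cycle appears. With two digits we get $10\to40\to16\to64\to25\to10$. Three of the five steps drop a digit, so the value is $3/5$. Theorems 3 and 4 together show that, for every $n$ and every cycle, the proportion of steps that drop a digit falls below $\log4$ by between $c10^{-n}$ and $C10^{-n}$. The finite case of Theorem 4 solves Ravikumar's game for each $n$.

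\section*{Other winning sets}

Does Theorem 3 need an arithmetic hypothesis? It does, even for $W=[1,10^w)$. Fix a fraction $p/q\in(0,1)$ and a number $\sigma\in(0,1/2)$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $n$ with $\|n10^{j/q}\|\le\sigma$ for $0\le j<q$. The $q$ nearest integers are at most $N=10n$, and their logarithms are within $\sigma/n$ of equally spaced points on the circle. If
\[ \frac pq+\frac{2\sigma}n<w<\frac pq+\frac{3\sigma}n, \]
every half-open arc of length $w$ contains at least $p$ of these logarithms. The uniform strategy on the $q$ integers then shows that $NL_N\le30\sigma$. For fixed $\sigma$, the union of these ranges of $w$, over all $p/q$ and all suitable $n>1/\sigma$, is open and dense in $(0,1)$. Intersecting over $\sigma=1/3,1/4,\dots$ and applying Baire's theorem gives a dense $G_\delta$ set of $w$ for which $\liminf NL_N=0$.

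For typical endpoints, however, the exponent is still 1. We use the following consequence of a theorem of Kleinbock and Margulis \cite{KM} and Khintchine's transference principle. If $1,R_1,\dots,R_m$ are linearly independent real analytic functions on a connected open subset of $\R^d$, then at almost every point there is a $c'>0$ such that
\begin{equation}\label{km}
\max_{t\le m}\|nR_t\|\ge c'n^{-2/m}\qquad\text{for all integers }n\ge1 .
\end{equation}

Fix $m$, let $\mu$ be carried by $\{1,\dots,N\}$, and form the sequence of Step 1. By (\ref{theta}) it has a realization in which $x_0,\dots,x_m$ are integers and $\theta_1+\dots+\theta_m\le m\eps$. Put $R_t=r_1\cdots r_t$. Then $x_0R_t=10^{\theta_1+\dots+\theta_t}x_t$. So either $m\eps>1$, or $\|x_0R_t\|\le9Nm\eps$ for all $t\le m$.

As a function of the endpoints, $R_t$ is a power of 10 times a Laurent monomial of degree $t$ in the $b_j$. Hence $1,R_1,\dots,R_m$ are linearly independent. There are countably many such lists of functions, so for almost all endpoints (\ref{km}) holds for every list. For given $W$ and $m$ only finitely many lists can arise. Thus $\eps\ge c''N^{-1-2/m}$, with $c''>0$ depending only on $W$ and $m$. Since $m$ is arbitrary, this and (\ref{upper}) finish the proof of our last theorem.

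\begin{theorem}
For each $k$, and for Lebesgue almost every choice of the endpoints of a finite rule with $k$ arcs, $L_N(W)=N^{-1+o(1)}$ as $N\to\infty$. On the other hand, $\liminf_{N\to\infty}NL_N([1,10^w))=0$ for all $w$ in a dense $G_\delta$ subset of $(0,1)$.
\end{theorem}

Three questions remain. Theorem 3 gives the order of $L_N$, but we do not know whether $NL_N$ converges, even for $W=[1,4)$. Its lower bound assumes an unrestricted opponent, so it does not say how fast the value converges when both players have the same digit limit. And we do not know whether the finite set $\mathcal Z$ in Theorem 1 is empty for every rational rule.

\vspace{3mm}
\noindent\textbf{Summary.}\;
Morrison proved that the Benford distribution is optimal in the Multiplication Game on the real numbers. We strengthen this theorem for nontrivial winning sets made of finitely many intervals with rational endpoints. The optimal strategies form a finite-dimensional family, which reduces to the Benford distribution when there are at most two arcs. A player limited to integers up to $N$, playing as well as possible against an unrestricted opponent, falls short of the value by an amount of order exactly $1/N$. The same exponent holds for almost all real endpoints, although the lower bound $c/N$ fails for some intervals. We also solve the bounded game when the winning set is an interval $[1,b)$. For every nontrivial finite union of intervals, the game on the rationals has no countably additive optimal strategy, which answers a question of Morrison.

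\end{document}
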